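# A Near-Linear-Time Approximation Scheme for Restricted Shortest Paths, with Applications to Vehicle Routing on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a road network, vehicle routing with time windows requires cheap paths that meet a hard time limit. This is the restricted shortest path problem. The fastest known approximation schemes that respect the limit in a general directed graph $(V,A)$ have a running time of order at least $|A||V|$. For non-negative integer costs and times, we give a deterministic scheme that respects the limit exactly, exceeds the optimal cost by a factor of at most $1+\varepsilon$, and takes $\mathcal{O}(|A|/\varepsilon^3)$ time, up to factors polylogarithmic in $|A|$, the time limit and $1/\varepsilon$. It extends to all destinations and time limits at once, and to any fixed number of cost functions. It also handles time windows, with a running time that grows with the number of opening times met along the path. As applications, we obtain a small multi-graph that preserves feasibility exactly and costs approximately, and approximate pricing routines that take near-linear time when the accuracy and the number of services per route are fixed.

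**Keywords:** Restricted shortest paths, approximation schemes, vehicle routing, time windows.

## 1 Introduction

When vehicles travel on a road network, two customers are usually joined by many efficient paths, each with its own compromise between cost and time. If there are time windows, any of these paths may be needed. Garaix *et al.* [10] store all of them in a multi-graph. Letchford & Nasiri [17] show that the multi-graph can be very large, and price routes on the road network instead. Both approaches rest on dynamic programs that take $\mathcal{O}(|A|T)$ time, where $A$ is the arc set and $T$ is the time horizon. With a single criterion, Dijkstra's algorithm would take near-linear time.

It is natural to ask how much of this gap is unavoidable. Finding a cheapest path subject to a time limit, the *Restricted Shortest Path Problem* (RSP), is $\mathcal{NP}$-hard, so something must be given up. In vehicle routing, a small error in cost is tolerable, but a small error in time can make a route infeasible. Approximation schemes that are exact in time have been known for decades, but their running times contain the product $|A||V|$. Faster schemes for general graphs are allowed to break the time limit [2, 5].

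We show that one can have both exact feasibility and near-linear time. Throughout, costs and times are non-negative integers, $c_{\max}$ is the largest arc cost, and $0<\varepsilon\le 1$. The notation $\tilde{\mathcal{O}}$ hides factors polylogarithmic in $|A|$, $T$, $c_{\max}$, $1/\varepsilon$ and the parameter $r$ below. All of our algorithms are deterministic and apply to arbitrary directed graphs.

- The RSP can be approximated within $1+\varepsilon$, with no violation of the time limit, in $\tilde{\mathcal{O}}(|A|/\varepsilon^3)$ time.
- The same bound covers all destinations and all time limits up to $T$ simultaneously. With a fixed number $k$ of cost functions, it becomes $\tilde{\mathcal{O}}(|A|/\varepsilon^{3k})$.
- For a customer set $C$, one can build in $\tilde{\mathcal{O}}(|C||A|/\varepsilon^3)$ time a multi-graph with $\tilde{\mathcal{O}}(|C|^2/\varepsilon)$ arcs that retains every feasible service sequence, at no more than $1+\varepsilon$ times its cost.
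- In the absence of vehicle capacities, $\tilde{\mathcal{O}}(r^2|A|/\varepsilon^4)$ time suffices either to find a possibly non-elementary route of negative reduced cost, or to certify that no route with at most $r$ services collects dual prices exceeding $1+\varepsilon$ times its cost.

For fixed $\varepsilon$ and polynomially bounded $T$, the first result saves a factor of almost $|V|$. The classical bounds remain better when $\varepsilon$ is below roughly $|V|^{-1/2}$, and unlike ours they do not depend on $\log T$. All four results come from one routine, which consists of repeated runs of Dijkstra's algorithm.

Section 2 surveys earlier work, and Section 3 explains why the two ingredients of the routine fail when used separately. The routine is described in Section 4 and analysed in Section 5. Section 6 treats the RSP and the multi-graph, Section 7 treats pricing, and Section 8 concludes.

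## 2 Literature Review

We discuss routing on road networks in Subsection 2.1, the RSP in Subsection 2.2, and the origins of our techniques in Subsection 2.3.

### 2.1 Time windows on road networks

In the *Steiner* routing problems of [17], one is given a road network $(V,A)$ with positive integer costs and times, a depot, and a set $C$ of customers at other nodes. Customer $i$ has an integer time window $[e_i,\ell_i]$ and an integer service time $s_i$. A *route* leaves the depot at time 0, starts each of its services within the relevant window, and returns by time $T$. It may wait, and it may pass a customer without serving it. A route is *elementary* if it serves no customer twice. We let non-elementary routes serve a customer any number of times, even consecutively. The goal is to serve all customers at minimum total cost, possibly subject to vehicle capacities or a limit on the number of vehicles.

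With an unlimited fleet, the usual lower bound is the LP relaxation of the set covering formulation, which has a variable for each route. Given dual prices $\pi_i\ge0$, its *pricing* problem asks for a route $R$ whose cost $c(R)$ is below the total price $\pi(R)$ of its services.

Letchford & Nasiri [17] observe that the exact multi-graph of [10] can be built in $\mathcal{O}(|C||A|T)$ time, and prove that it can have $\Theta(|C|^2T)$ arcs. Without capacities, their exact pricing routines take $\mathcal{O}(|A|T)$ time for non-elementary routes and $\mathcal{O}(2^{|C|}|A|T)$ time for elementary ones. A complete branch-and-price algorithm on the road network is due to Ben Ticha *et al.* [4].

### 2.2 Restricted shortest paths

Approximation schemes for the RSP go back to Hansen [13], Warburton [21] and Hassin [14]. Lorenz & Raz [18] achieved $\mathcal{O}(|A||V|(\log\log|V|+1/\varepsilon))$ time, and Xue *et al.* [22] replaced the double logarithm with a triple one. The bound $\mathcal{O}(|A||V|/\varepsilon)$ is known for acyclic graphs [8] and for some other classes, including planar graphs [16]. Goel *et al.* [11] obtain a similar bound for all destinations, with optimal cost and a relaxed time limit. For $k$ costs, the schemes in [20, 22] involve a factor $(|V|/\varepsilon)^k$. Approximate Pareto sets that are exact in one criterion are studied in general in [15].

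If *both* criteria may be exceeded by a factor $1+\varepsilon$, faster randomized algorithms exist. For fixed $\varepsilon$ and polynomially bounded data, Bernstein [5] achieves $|A||V|^{o(1)}$ time in undirected graphs. Under the same conditions, Ashvinkumar, Bernstein & Karczmarz [2] achieve $\tilde{\mathcal{O}}(|V|^2)$ and $\tilde{\mathcal{O}}(|A||V|^{3/5})$ time in directed graphs. These are the closest results that we know of. In this regime our scheme takes $\tilde{\mathcal{O}}(|A|)$ time, and needs neither randomization nor a relaxed limit.

### 2.3 Related techniques

Grouping labels into cost intervals is standard in approximation schemes (e.g., [13, 20]), as are label-setting methods for time windows [7]. Combining cost and time with a Lagrangian multiplier is also classical [12]. Our analysis steers the multiplier according to the error accumulated so far. This is in the spirit of Blackwell's approachability theorem [6] and of the exponential prices used in online routing [3]. What appears to be new is that such steering keeps the errors of coarse cost intervals under control along an arbitrarily long path, without ever losing time.

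## 3 Drawbacks of Buckets and Multipliers Used Alone

Suppose that costs are divided into *buckets* $[0,1),[1,2),\dots$, and that each node keeps only the quickest path in each bucket. Fix a small $\gamma>0$, and consider a chain of $p$ identical sections. Each section has two parallel arcs with (cost, time) equal to $(0,1)$ and $(1-\gamma,0)$, followed by a single arc $(\gamma,0)$. In every section the two choices fall in the same bucket, and the dearer one survives. The final cost is $p$, although a path of cost $\gamma p$ exists. Thus the error can grow linearly with the number of arcs, which is why the classical schemes use about $|V|/\varepsilon$ buckets.

Suppose instead that we minimize time plus $\mu$ times cost, for various *multipliers* $\mu\ge0$. Take three parallel arcs $(0,T+1)$, $(1,T)$ and $(T,0)$, with $T\ge2$. The middle arc is optimal for the time limit $T$, but no multiplier selects it. The only other feasible arc costs $T$ times as much.

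Our routine keeps one path for each *pair* consisting of a bucket and a multiplier. If a path is discarded in favour of a dearer one, then some time has been saved, at a rate of at least $\mu$. This saving is a reserve, which can later be spent on a path that is cheaper but slower. By raising $\mu$ as the excess cost grows, we make the reserve grow geometrically. The reserve cannot exceed $T$, so the excess stays small.

## 4 The Routine

### 4.1 The main theorem

Let $(V,A)$ be a directed graph in which every node is reachable from a source $s$. Each arc $a$ has a time $t_a\in\mathbb{Z}_{\ge0}$ and a cost vector $c_a\in\mathbb{Z}_{\ge0}^k$. The reader interested only in the RSP may take $k=1$. Each node $v$ has an integer window $[e_v,\ell_v]\subseteq[0,T]$, where $T\ge1$ and $e_s=0$. In this section and the next, a window applies whenever its node is visited. We call $v$ a *gate* if $e_v>0$.

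All walks start at $s$. The cost vector $c(P)$ of a walk $P$ is the sum of those of its arcs. Its time $t(P)$ is 0 if $P$ is empty, and appending an arc $a=(v,w)$ changes it to $\max\{t(P)+t_a,\,e_w\}$. A walk is *feasible* if every prefix, ending at $w$ say, has time at most $\ell_w$.

**Theorem 1** *Let $k$ be fixed. Given $\varepsilon\in(0,1]$, an integer $r\ge0$ and a vector $B$ of $k$ positive integers, one can compute at most*

$$K=\mathcal{O}\left(\left(\frac{r+1}{\varepsilon^{3}}\,\log^2\frac{(r+2)T}{\varepsilon}\right)^{k}\right)$$

*feasible walks to each node, in $\mathcal{O}\big(K(|A|+|V|\log|V|)\big)$ time, with the following property. For every feasible walk $P$ that has $c(P)\le B$ and enters gates at most $r$ times, some computed walk $Q$ ends at the same node and satisfies*

$$t(Q)\le t(P)\qquad\text{and}\qquad c(Q)\le c(P)+\varepsilon B .$$

Walks are stored by their time, their cost and a predecessor pointer. Running times count arithmetic operations on integers whose length is logarithmic in the input numbers, $r$ and $1/\varepsilon$. Note that the case $r=0$ already allows a different deadline at every node.

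### 4.2 Buckets and multipliers

Define

$$L=\lceil 9/\varepsilon\rceil+8,\quad Y=k(r+1)LT,\quad \lambda=\lceil\log_2Y\rceil,\quad J=5L\lambda,\quad N=4(r+1)LJ .$$

We have $Y\ge17$, so $80\le Y^2$. Also $L\le Y$ and $\lambda\le Y$. Therefore

$$4kNT=80L\lambda Y\le Y^5\le 2^{J/L}. \tag{1}$$

The *scaled cost* $x(Q)$ and the *bucket* $z(Q)$ of a walk $Q$ are the vectors given by

$$x_i(Q)=N\,c_i(Q)/B_i,\qquad z_i(Q)=\lfloor x_i(Q)\rfloor\qquad(i=1,\dots,k).$$

Let $g_0=L$ and $g_{h+1}=g_h+\lceil g_h/L\rceil$ for $h\ge0$. The multipliers are $\mu_h=g_h/(2kLN)$, and we write $q_h=\mu_{h+1}/\mu_h$. Since $g_h\ge L$ and $(1+1/L)^L\ge2$, we have

$$\mu_0=\frac1{2kN},\qquad 1+\frac1L\le q_h\le1+\frac2L,\qquad \mu_h\ge 2^{h/L}\mu_0. \tag{2}$$

### 4.3 The runs

There is one *run* for each pair $(z,j)$ with $z\in\{0,\dots,2N-1\}^k$ and $j\in\{0,\dots,J\}^k$. Run $(z,j)$ handles walks in bucket $z$, and compares them by the *key*

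$$t(Q)+\sum_{i=1}^k\mu_{j_i}\,x_i(Q).$$

Each run holds at most one walk at each node. When a walk is *offered* to a run, the run stores it at its end-node if it holds nothing there, or holds a walk with a strictly larger key.

Runs are executed in increasing lexicographic order of $z$ and, for equal $z$, in *decreasing* lexicographic order of $j$. Initially the empty walk is offered to run $(0,0)$. Run $(z,j)$ repeats the following steps for as long as it holds a walk that it has not yet fixed.

1. Among the unfixed walks held, *fix* one with the smallest key. Call it $Q$, and let $v$ be its end-node.
2. Offer $Q$ to run $(z,j-\sigma)$, for every non-zero $\sigma\in\{0,1\}^k$.
3. For each arc $(v,w)$, let $Q'$ be $Q$ followed by that arc, and let $z'=z(Q')$. If $Q'$ is feasible:
   - if $w$ is a gate, offer $Q'$ to run $(z',0)$;
   - if $w$ is not a gate and $z'=z$, offer $Q'$ to the current run;
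   - otherwise, offer $Q'$ to run $(z',j+\sigma)$, for every $\sigma\in\{0,1\}^k$.

Offers to runs that do not exist are ignored. The output consists of all fixed walks.

**Lemma 1** *If a walk $Q$ is offered to an existing run, then that run fixes a walk with the same end-node, the same bucket and no larger key.*

**Proof.** Costs are non-negative, so $z'\ge z$ in step 3. Hence every offer goes to the current run or a later one, and always to a run for the walk's own bucket. An offer to the current run extends the walk that has just been fixed, so its key is no smaller. Within a run, walks are therefore fixed in non-decreasing order of key, and a fixed walk is never displaced. The walk fixed at a node thus has the smallest key among all those ever offered there. □

There are $K=(2N(J+1))^k$ runs. Each fixes at most one walk per node, and takes $\mathcal{O}(|A|+|V|\log|V|)$ time with a Fibonacci heap [9]. The keys become integers when multiplied by $2kL\prod_iB_i$, and $g_J\le L\exp(10\lambda)$ has $\mathcal{O}(\lambda)$ bits. This proves the bounds on size and time in Theorem 1.

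## 5 Proof of the Approximation Guarantee

Fix a walk $P$ as in Theorem 1. We follow $P$ arc by arc, while keeping track of a walk that the routine has generated. This process is used only in the analysis.

### 5.1 Following a walk

The state of the process consists of a prefix $P'$ of $P$, a walk $Q$ with the same end-node, a vector $j\in\mathbb{Z}^k_{\ge0}$ and a vector $u\in\mathbb{R}^k$. Informally, $u_i$ is a reserve of time, expressed in units of cost $i$ at the current rate $\mu_{j_i}$. Initially $P'$ and $Q$ are empty, $j=0$, and $u_i=L+1$ for all $i$. There are three kinds of step, and we begin with an exchange.

**Exchange.** Let $Q^\circ$ be the walk fixed by run $(z(Q),j)$ at the end-node of $Q$. Add $x(Q^\circ)-x(Q)$ to $u$, and replace $Q$ by $Q^\circ$. If some $i$ now has $j_i\ge1$ and $u_i<L+1$, the next step is a cut. Otherwise, stop if $P'=P$, and advance if not.

**Cut.** For each $i$ with $j_i\ge1$ and $u_i<L+1$, decrease $j_i$ by one and then multiply $u_i$ by $q_{j_i}$. The next step is an exchange.

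**Advance.** Append the next arc of $P$ to both $P'$ and $Q$.

- If its head is a gate, *restart*: set $j=0$ and $u_i=L+1$ for all $i$.
- Otherwise, *raise* each $i$ for which $z_i(Q)$ has just increased and $u_i>L+4$. That is, divide $u_i$ by $q_{j_i}$ and then increase $j_i$ by one.

The next step is an exchange.

Cuts and raises leave the products $\mu_{j_i}u_i$ unchanged. We call an exchange *legal* if run $(z(Q),j)$ exists and $Q$ was offered to it. Lemma 1 then supplies $Q^\circ$. For the moment, let the process halt if it reaches an exchange that is not legal. We will show that this never happens.

The restarts divide the process into at most $r+1$ *epochs*. Define the *excess*

$$d_i=x_i(Q)-x_i(P').$$

Only exchanges alter $d_i$, and they alter $u_i$ by the same amount. An exchange preserves the bucket, so $z_i(Q)$ never decreases. The following three lemmas hold initially and after every step.

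### 5.2 Bounding the excess and the time

**Lemma 2** *We always have $u_i<L+5$, and we have $u_i>L$ whenever $j_i\ge1$. Immediately after $i$ is cut or raised, $L+1\le u_i\le L+4$.*

**Proof.** We use (2) and the inequality $(L+1)(1+2/L)\le L+4$.

For the lower bounds, we show by induction that $u_i\ge L+1$ just before each exchange at which $j_i\ge1$. The exchange alters $u_i$ by less than one, so it leaves $u_i>L$. If it leaves $u_i<L+1$, then $i$ is cut at once. The new value lies between $L(1+1/L)=L+1$ and $(L+1)(1+2/L)\le L+4$. A raise, which is the only way for $j_i$ to become positive, leaves $u_i\ge(L+4)/(1+2/L)\ge L+1$. This completes the induction.

For the upper bounds, define a *checkpoint* to be the start of an epoch, the end of a cut of $i$, or the end of an advance that increases $z_i(Q)$. From one checkpoint until the step that produces the next, $x_i(Q)$ stays in a half-open unit interval and $x_i(P')$ does not decrease. Hence $d_i$, and with it $u_i$, gains less than one in total.

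It remains to show, by induction, that $u_i\le L+4$ at every checkpoint. We know this for the start of an epoch and for a cut. Before an advance that increases $z_i(Q)$, we have $u_i<L+5$. If $u_i>L+4$ and there is no restart, then $i$ is raised. This reduces $u_i$ by at least $u_i/(L+1)>1$. □

The next lemma shows that a raise and a subsequent cut almost cancel. Its bound does not depend on the number of exchanges, which is why the length of $P$ plays no role.

**Lemma 3** *Let $\Delta$ denote the change in a quantity since the start of the current epoch. Then*

$$\Delta d_i\;\le\; u_i-(L+1)+3j_i+\frac{8}{L}\,\Delta z_i(Q). \tag{3}$$

**Proof.** Let $b_i$ be the total amount removed from $u_i$ by raises in this epoch, minus the total amount added by cuts. Then $\Delta d_i=u_i-(L+1)+b_i$.

By Lemma 2, a raise of $j_i$ from $h$ to $h+1$ ends with $u_i\le L+4$, so it removes at most $(q_h-1)(L+4)$. A cut from $h+1$ to $h$ begins with $u_i>L$, so it adds at least $(q_h-1)L$.

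Since $j_i$ starts the epoch at zero and moves in unit steps, each cut can be paired with a distinct earlier raise between the same two levels. Exactly $j_i$ raises are left unpaired. A pair contributes at most $4(q_h-1)\le8/L$ to $b_i$. An unpaired raise contributes at most $2(L+4)/L\le3$. Every raise accompanies an increase of $z_i(Q)$, so there are at most $\Delta z_i(Q)$ pairs. □

**Lemma 4** *We always have $t(Q)\le t(P')$, and $j_i\le J$ for all $i$.*

**Proof.** Put

$$\phi_i=\mu_{j_i}u_i-\mu_0(L+1).$$

We first show that $\phi_i>-1/k$. If $j_i\ge1$, then $\mu_{j_i}\ge\mu_0(1+1/L)$ and $u_i>L$, so $\phi_i>0$. If $j_i=0$, then (3) and $L\ge8$ give

$$u_i-(L+1)\;\ge\;\big(\Delta x_i(Q)-\Delta z_i(Q)\big)-\Delta x_i(P')\;>\;-1-N\;\ge\;-2N .$$

Here we used $z_i=\lfloor x_i\rfloor$ and $x_i(P')\le N$. Hence $\phi_i>-2N\mu_0=-1/k$.

Next we prove by induction that

$$t(P')-t(Q)\;\ge\;\sum_{i=1}^k\phi_i . \tag{4}$$

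The right-hand side exceeds $-1$ and times are integers, so (4) implies $t(Q)\le t(P')$. Initially both sides are zero. The steps affect (4) as follows.

- In an exchange, Lemma 1 gives
 $$t(Q)-t(Q^\circ)\ge\sum_i\mu_{j_i}\big(x_i(Q^\circ)-x_i(Q)\big).$$
 Thus the left-hand side of (4) changes by at least as much as the right-hand side.
- A cut changes neither side.
- An advance to a node that is not a gate involves no waiting. It changes neither side, whether or not there are raises.
- Before an advance to a gate, $t(Q)\le t(P')$ holds by induction. Appending the same arc to both walks preserves this inequality, and the restart makes the right-hand side zero.

This proves (4).

Finally, $j_i$ increases only when $i$ is raised. At that point $u_i\ge L+1$ and $\mu_0\le\mu_{j_i}L/(L+1)$, so

$$\phi_i\ge(\mu_{j_i}-\mu_0)(L+1)\ge\mu_{j_i}.$$

On the other hand, (4) and the lower bounds on the remaining terms give $\phi_i\le T+1\le2T$. By (2) and (1),

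$$2^{j_i/L}\le\mu_{j_i}/\mu_0\le4kNT\le2^{J/L}.$$

Hence $j_i\le J$. □

### 5.3 Completion of the proof

By Lemmas 2–4, the change in $d_i$ during an epoch is at most $4+3J+8\Delta z_i(Q)/L$. A restart does not change $d_i$. The increments $\Delta z_i(Q)$ of the epochs so far add up to at most the current value of $x_i(Q)$. Since $4+3J\le4J$, we obtain

$$d_i\;\le\;4(r+1)J+\frac{8x_i(Q)}{L}\;=\;\frac{N+8x_i(P')+8d_i}{L}\;\le\;\frac{9N+8d_i}{L}.$$

Consequently, after every step,

$$d_i\le\frac{9N}{L-8}\le\varepsilon N. \tag{5}$$

The first inequality in (5) is in fact strict, because $u_i<L+5$. In particular, $x_i(Q)<2N$.

We can now check that every exchange is legal. The first one is legal by initialization. After a cut, $Q$ is a fixed walk, and step 2 of its run made the required offer.

After an advance, $Q$ extends a walk that was fixed by the run used in the preceding exchange. The extension is feasible, because $t(Q)\le t(P')$ and $P$ is feasible. Run $(z(Q),j)$ exists, because $x_i(Q)<2N$ and $j_i\le J$ for all $i$. The new vector $j$ is zero if a gate was entered. Otherwise it is unchanged if the bucket is unchanged, and it has increased by a vector in $\{0,1\}^k$ if not. In each case, step 3 made the required offer.

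Every cut decreases $\sum_ij_i$, so only finitely many steps separate two advances. The process therefore stops with $P'=P$, just after an exchange. At that point $Q$ is one of the output walks. Lemma 4 gives $t(Q)\le t(P)$, and (5) gives $c_i(Q)-c_i(P)=B_id_i/N\le\varepsilon B_i$. This proves Theorem 1. □

## 6 Restricted Shortest Paths and the Multi-Graph

In this section, every node of the graph has the window $[0,T]$. There are then no gates, and we use Theorem 1 with $r=0$.

**Theorem 2** *Consider a feasible RSP instance on a directed graph, with non-negative integer costs and times, and time limit $T\ge1$. A path with time at most $T$, and cost at most $1+\varepsilon$ times the optimum, can be found in time*

$$\mathcal{O}\Big((|A|+|V|\log|V|)\;\varepsilon^{-3}\,\log^2(2T/\varepsilon)\,\log|A|\Big).$$

**Proof.** As in [18], find the least $\gamma\ge0$ for which the arcs of cost at most $\gamma$ contain a feasible path. Binary search does this with $\mathcal{O}(\log|A|)$ quickest-path computations. The optimal cost $c^*$ satisfies $\gamma\le c^*\le|V|\gamma$, and we are done if $\gamma=0$.

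Otherwise, apply Theorem 1 with $k=1$ and accuracy $\varepsilon/2$, for each $B=2^h\gamma$ with $0\le h\le\lceil\log_2|V|\rceil$. One of these values satisfies $c^*\le B\le2c^*$. It yields a feasible walk to the destination of cost at most $(1+\varepsilon)c^*$. Take the cheapest walk found to the destination, and delete its cycles. □

Let $U=\max\{2,|V|c_{\max}\}$. This bounds every cost of every simple path.

**Theorem 3** *Let $k$ be fixed, and let times and cost vectors be non-negative and integral. In $\tilde{\mathcal{O}}(|A|/\varepsilon^{3k})$ time, one can compute for every node $v$ a set of $\mathcal{O}((\varepsilon^{-1}\log U)^k)$ walks from $s$ to $v$, with the following property. For every walk $P$ from $s$ to $v$ with $t(P)\le T$, the set contains a walk $Q$ with $t(Q)\le t(P)$ and $c(Q)\le(1+\varepsilon)c(P)$.*

**Proof.** Apply Theorem 1 with accuracy $\varepsilon/6$, for every vector $B$ whose entries are powers of two below $2U$. We may assume that $P$ is simple. Consider the call in which $B_i$ is the least power of two that is at least $\max\{1,c_i(P)\}$, and let $Q$ be the walk that it provides. If $c_i(P)\ge1$, then $B_i<2c_i(P)$, and so $c_i(Q)\le(1+\varepsilon/3)c_i(P)$. If $c_i(P)=0$, then $c_i(Q)<1$, and so $c_i(Q)=0$.

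It remains to thin out the output, in which all costs are below $4U$. Divide the integers in this range into $\mathcal{O}(\varepsilon^{-1}\log U)$ classes, so that zero is alone and the members of any other class differ by a factor of at most $1+\varepsilon/3$. At each node, keep a quickest walk for each $k$-tuple of classes. The result follows because $(1+\varepsilon/3)^2\le1+\varepsilon$. □

We now return to the routing problems of Subsection 2.1.

**Corollary 1** *In $\tilde{\mathcal{O}}(|C||A|/\varepsilon^3)$ time, one can construct a multi-graph on the depot and the customers, with $\mathcal{O}(|C|^2\varepsilon^{-1}\log U)$ arcs, each representing a walk in the road network. For every feasible route $R$ in the road network, the multi-graph contains a feasible route with the same sequence of services and cost at most $(1+\varepsilon)c(R)$.*

**Proof.** Apply Theorem 3 with $k=1$ from the depot and from each customer. Split $R$ into legs at its services. Customer windows do not constrain the interior of a leg, so each leg can be replaced by a computed walk that is no slower and costs at most $1+\varepsilon$ times as much. By waiting where necessary, the vehicle can start every service at its original time. □

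Loads and the number of routes are unchanged by this replacement. Passing to the multi-graph therefore preserves feasibility, including any limits on capacity or fleet size. It increases the optimal cost and the set covering LP value by a factor of at most $1+\varepsilon$.

For fixed $\varepsilon$, the construction time is within polylogarithmic factors of the $|C|+1$ runs of Dijkstra's algorithm used to form an ordinary distance matrix. The factor $T$ in both the construction time and the size of the exact multi-graph has been replaced by polylogarithmic terms.

## 7 Pricing on the Road Network

One can also price without any multi-graph, as advocated in [17]. We consider the problem of Subsection 2.1 with an unlimited fleet, no vehicle capacities and positive integer arc costs.

**Theorem 4** *Given rational dual prices $\pi\ge0$ and an integer $r\ge1$, one can do one of the following in $\tilde{\mathcal{O}}(r^2|A|/\varepsilon^4)$ time:*

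*(a) find a feasible, possibly non-elementary, route of negative reduced cost; or*

*(b) certify that $\pi(R)\le(1+\varepsilon)c(R)$ for every feasible route $R$ with at most $r$ services.*

*If both (a) and (b) are restricted to elementary routes, the same can be done in $2^{\mathcal{O}(r)}\,\tilde{\mathcal{O}}(|A|/\varepsilon^4)$ time.*

**Proof.** We do the following for each power of two $B$ below $2(r+1)U$. Put

$$\eta=\frac{\varepsilon B}{4r},\qquad H=\lceil 2B/\eta\rceil=\lceil8r/\varepsilon\rceil,\qquad p_i=\lfloor\pi_i/\eta\rfloor .$$

Take copies $G_0,\dots,G_H$ of the road network, in which all windows are $[0,T]$. For each customer $i$ and each $h$, add a *service node* with window $[e_i,\ell_i]$. It is entered from the copy of $i$ in $G_h$, by an arc of cost 0 and time 0. It is left by an arc of cost 0 and time $s_i$, which leads to the copy of $i$ in $G_{\min\{H,h+p_i\}}$.

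This graph has size $\mathcal{O}(r|A|/\varepsilon)$, and only service nodes can be gates. A feasible walk from the depot in $G_0$ to the depot in $G_h$ represents a feasible route whose total price is at least $h\eta$.

Apply Theorem 1 to the part of this graph reachable from the depot in $G_0$, with $k=1$, accuracy $\varepsilon/4$ and parameters $B$ and $r$. If some output walk reaches the depot in a copy $G_h$ at a cost below $h\eta$, report it as outcome (a). If this happens for no $B$, report outcome (b). The running time is as stated.

To justify (b), suppose that a feasible route $R$ has at most $r$ services and $\pi(R)>(1+\varepsilon)c(R)$. We may assume that its legs are simple paths. Then $1\le c(R)\le(r+1)U$, and some value of $B$ satisfies $B/2<c(R)\le B$. Rounding the prices loses at most $r\eta=\varepsilon B/4$. Hence the walk representing $R$ ends in a copy $G_h$ with

$$h\eta\ge\min\{2B,\ \pi(R)-\varepsilon B/4\}.$$

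This walk enters gates at most $r$ times. Theorem 1 therefore provides a feasible walk to the same node, of cost at most $c(R)+\varepsilon B/4$. This is less than $2B$. It is also less than $\pi(R)-\varepsilon B/4$, because $\varepsilon B/2<\varepsilon c(R)$. So outcome (a) is reported.

For elementary routes, we use colour coding [1]. By [19], one can construct $2^{\mathcal{O}(r)}\log(2|C|)$ colourings of $C$ with $r$ colours, such that any set of at most $r$ customers receives distinct colours in one of them. This takes $2^{\mathcal{O}(r)}|C|\log(2|C|)$ time. For each colouring, index the copies of the network also by the set of colours already served, and allow only services of a new colour. This multiplies the size of the graph by $2^r$. Every represented route is now elementary, and every elementary route with at most $r$ services is represented for some colouring. The rest of the argument is unchanged. □

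Suppose that no feasible elementary route has more than $r$ services. Then outcome (b) shows that $\pi/(1+\varepsilon)$ is dual feasible for the set covering LP over elementary routes. Hence $\sum_{i\in C}\pi_i/(1+\varepsilon)$ is a valid lower bound for the original instance, with its hard time windows.

## 8 Conclusion

If an arbitrarily small fixed error in cost is accepted, the trade-off between cost and time from a given source can be computed almost as quickly as a shortest-path tree, with no error in time. This holds in every directed graph with non-negative integer data, up to factors polylogarithmic in the data. It removes the factor $|V|$ from the classical schemes for the RSP, and it gives approximate versions of the multi-graph and pricing approaches whose running times are polylogarithmic in the horizon.

Our results are theoretical. The constants were chosen to keep the proof short, and we have not tested the routine computationally. Three questions remain open. Can the factor $\varepsilon^{-3}$ be reduced to $\varepsilon^{-1}$? Can the dependence on $\log T$ be removed? Finally, waiting at a gate can erase the time reserve on which our proof depends, and we do not know whether the resulting dependence on $r$ in Theorem 1 is necessary.
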